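# RELIABLE COMPUTATION AT THE PRECISION-LOCALITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model whose output is nearly determined by recent context cannot directly report persistent statistics of its input. An autoregressive model has another option: it can sample scratch tokens and read them back. We determine the order of context at which this option becomes reliable, for models with bounded logits and inputs fixed in advance. If $o(\varepsilon^{-2})$ recent tokens determine the logits to error $\varepsilon$, then even the first input bit cannot be recovered with vanishing error from the last half of the sequence. At $O(\varepsilon^{-2})$ tokens, unbounded reliable computation is possible. We construct such models that track any finite automaton or integer counter forever, using one scratch token per input. For every $\delta>0$, one of them makes the exact mean of $N$ ternary inputs recoverable from the last $O(N^\delta)$ tokens, with high probability for all $N$ simultaneously. With polynomially many scratch tokens per input, these models can maintain the state of a streaming algorithm if and only if it uses logarithmic space. The construction also gives a positive chain with variations $O(H^{-1/2})$ and a continuum of ergodic stationary laws. The models are explicit sampling rules whose vocabularies and constants depend on the task.

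## 1 INTRODUCTION

Forgetting makes a sequence model cheap to restart and limits what it can remember. Anonymous (2027) quantify this through *precision locality*, the amount of recent context that determines an output to a prescribed error. They show that certified contractive scans need $O(\log(1/\varepsilon))$ tokens, whereas the mean of $N$ inputs needs $(1-\varepsilon)N$. Their models read a supplied sequence. A generative model also writes part of its own context, so it may be able to keep old information in recent tokens. We ask how local such a model can be while still computing with its entire past.

Consider a model that maintains a running sum in its scratch tokens. If its logits are bounded, every finite string has positive probability. Sampling will therefore eventually fill any fixed window with a consistent record of the wrong sum. The repair must come from older tokens, whose influence is what locality restricts. Suppose tokens older than $H$ can change each log-probability by about $H^{-1/2}$. They can then transmit only a bounded amount of information each time their age doubles. Copying the record from one scale to the next fails with constant probability at every scale, so it is unclear that anything can survive.

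The input-free version of this question belongs to the theory of $g$-measures, the stationary laws of chains with infinite memory. Bramson & Kalikow (1993) constructed a positive continuous kernel with more than one stationary law. Uniqueness holds for square-summable variations (Johansson & Öberg, 2003) and for variations $o(H^{-1/2})$ (Johansson et al., 2012). It can fail for variations in $\ell^p$ whenever $p>2$ (Berger et al., 2018). Berger et al. (2023) proved uniqueness at $cH^{-1/2}$ for $c<2$ and asked whether it fails for some finite $c$. These results concern preserving a fixed label. Expressivity results for chain of thought treat computation, but assume exact decoding (Merrill & Sabharwal, 2024). Measurements of transformers suggest approximately power-law decay of a prompt's influence under a shared continuation (Xiang, 2026), which makes the critical power relevant.

We prove four results.

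1. **Persistent statistics in real time.** Context $O(\varepsilon^{-2})$ suffices to track any machine whose $k$-th digit is updated from the input and the first $k$ digits (Theorem 3.2). The error bound is uniform in time. This covers finite automata and exact running sums.

2. **A characterization by logarithmic space.** With polynomially many scratch tokens per input, context $O(\varepsilon^{-2})$ supports exactly those streaming algorithms that have polynomially many reachable states (Theorem 4.1).

3. **The threshold and its capacity.** Below a constant multiple of this context, reliable memory is impossible (Theorem 5.1). For large $c$, the best models with variations $cH^{-1/2}$ keep $\Theta(c^2\log H)$ prompt bits in every late window of length $H$ (Theorem 5.2).

4. **A continuum of stationary laws.** One positive kernel on a finite alphabet has variations $O(H^{-1/2})$ and continuum many ergodic stationary laws (Corollary 6.1).

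The main contribution is the construction behind the positive results. The impossibility result adapts the block coupling of Johansson et al. (2012) and Berger et al. (2023).

## 2 PRECISION LOCALITY WITH SCRATCH TOKENS

A token is a pair $u_t=(x_t,y_t)$. The input $x_t$ lies in a finite alphabet, which may include a blank. The scratch token $y_t$ lies in a vocabulary of size $q$. A *model* is a family of positive probability kernels
$$g_t(y\mid u_1,\dots,u_t),\qquad t\ge0,$$
from which $y_{t+1}$ is sampled. The input sequence is arbitrary and fixed before sampling. A *decoder* knows the model and the current time and sees only a specified window of tokens. A window longer than the history contains the whole history. Logarithms without a subscript are natural.

**Definition 2.1 (Square-root locality).** The *variation* of a model is
$$v(H)=\sup\big|\log g_t(y\mid u)-\log g_t(y\mid u')\big|. \tag{1}$$
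The supremum is over all $y$, all $t\ge H$, and all histories $u,u'$ of length $t$ with the same last $H$ tokens. A model is *square-root local with constant $c$* if $v(0)<\infty$ and $\limsup_{H\to\infty}\sqrt H\,v(H)\le c<\infty$.

This is a condition on the precision radius of Anonymous (2027, Definition 2.1). Let $g_t=\operatorname{softmax}(F_t)$, and let $E_F(N,H)$ be the least worst-case Euclidean error in recovering $F_N$ from the last $H$ tokens. Then $v(H)\le4\sup_NE_F(N,H)$. Conversely, the logits $F_t=\log g_t$ satisfy $E_F(N,H)\le\sqrt q\,v(H)$.

For bounded logits, square-root locality therefore means that $O(\varepsilon^{-2})$ tokens determine suitably normalized logits to error $\varepsilon$, uniformly in $N$. A radius $o(\varepsilon^{-2})$ gives $c=0$. This includes the logarithmic radii of certified Mamba and Mamba-3 blocks.

Table 1: What scratch tokens can preserve. The positive results allow the vocabulary to depend on the task.

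| Variation | Task | Result |
|---|---|---|
| $cH^{-1/2}$, $c<2\sqrt2$ | First input bit, from the last half | Error bounded below |
| $O(H^{-1/2})$ | Exact mean of $N$ ternary inputs | Window $O(N^\delta)$ |
| $O(H^{-1/2})$ | Streaming state, polynomial slowdown | Exactly logarithmic space |
| $cH^{-1/2}$, $c$ large | Prompt, from a window of length $H$ | $\Theta(c^2\log H)$ bits |

## 3 PERSISTENT STATISTICS IN REAL TIME

**Definition 3.1 (Prefix machine).** A *prefix machine* in base $b\ge2$ has a prescribed initial state $w(0)\in\{0,\dots,b-1\}^{\mathbb N}$ and updates $w(t)=\varphi_{x_t}(w(t-1))$. For every $k$, the first $k$ digits of $\varphi_x(w)$ must depend only on $x$ and the first $k$ digits of $w$.

A finite automaton is a prefix machine that uses one digit. A counter is a prefix machine when its least significant digit comes first. More generally, input-dependent polynomial recurrences with integer coefficients give prefix machines, since they preserve congruences. The updates need not be invertible.

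**Theorem 3.2 (Reliable tracking).** *For every $b\ge2$ and $\theta\in(0,1)$ there is a constant $C$ with the following property. Given $m\ge1$ prefix machines in base $b$ on a common input alphabet, there is a model with $q\le Cm$ and*
$$\frac1{2q}\le g_t\le\frac2q,\qquad v(H)\le C\sqrt{m/H}\quad(H\ge1). \tag{2}$$
*For each machine, every input sequence, and all integers $t,d\ge0$ and $k\ge1$, a decoder recovers the first $k$ digits of $w(t)$ from the last $Cm^24^{k+d}$ tokens, with error probability at most $\theta^{d+1}$.*

The model keeps an estimate of the state at each of a geometric sequence of scales. Each estimate is a vertex in the tree of finite words and is recomputed from a finite window. Estimates at adjacent scales are forced to lie within distance two. A message of constant size therefore describes the next scale's estimate, however long that word is. This is what fits unbounded memory within (2).

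When a scale sees the estimate below it jump, it aims at a point between the two observed positions. In a tree, that point is closer to the truth than the worse of the two. Otherwise it decodes a weak signal from the scale above. Both operations reduce the error by one, and a decoding fault increases it by at most six. A large or long-lived error therefore requires proportionally many faults. Appendices A and B give the proof.

Mixtures of finite-window rules go back to Kalikow (1990) and Bramson & Kalikow (1993). Correcting errors by backtracking in a tree is familiar from noisy search and interactive coding (Feige et al., 1994; Schulman, 1996). Counting the possible explanations of an error follows the analysis of reliable cellular automata (Toom, 1980; Gács, 1986).

**Corollary 3.3 (The exact global mean).** *Let $\delta,\theta\in(0,1)$ and let the inputs lie in $\{-1,0,1\}$. There is a square-root local model with the following property. For every input sequence, with probability at least $1-\theta$, the mean $N^{-1}\sum_{t\le N}x_t$ is recovered exactly from the last $O(N^\delta)$ tokens, simultaneously for all $N$.*

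Without scratch tokens, error $\varepsilon$ on this alphabet requires a window of $(1-\varepsilon)N$ (Anonymous, 2027, Corollary 6.1). The proof of the corollary is in Appendix C.1.

## 4 SQUARE-ROOT LOCALITY AND LOGARITHMIC SPACE

A general update can make early digits depend on late ones. We handle such updates by allowing time between inputs.

A *streaming algorithm* has an initial state $\sigma_0$ and arbitrary deterministic updates $\sigma_k=f_k(\sigma_{k-1},\bar x_k)$ on a finite input alphabet. Let $S_k$ be the set of states reachable after $k$ inputs. A *schedule* $1=\tau_1<\tau_2<\cdots$ presents $\bar x_k$ at time $\tau_k$ and blanks at all other times. *Epoch $k$* consists of the scratch tokens at times in $(\tau_k,\tau_{k+1}]$.

**Theorem 4.1 (Characterization).** *For a streaming algorithm, the following are equivalent.*

*(a) It uses logarithmic space, meaning $\log|S_k|=O(\log(k+1))$.*

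*(b) There are a square-root local model and a schedule with polynomially bounded epoch lengths such that, for every input sequence and every $k$, the state $\sigma_k$ is recovered from epoch $k$ with probability at least $1/2$.*

*(c) For every $\delta,\theta\in(0,1)$, there are a square-root local model and a schedule with epoch lengths $O(k^\delta)$ such that, for every input sequence, with probability at least $1-\theta$ every state $\sigma_k$ is recovered from its epoch.*

At the start of an epoch, only scales long enough to read the previous state know the new one. The shorter scales start in error. The repair mechanism of Theorem 3.2 moves the new state down to them, after which it can be read from a short window again. The proof is in Appendix C.2.

## 5 THE THRESHOLD AND ITS MEMORY CAPACITY

The exponent $1/2$ in (2) cannot be increased.

**Theorem 5.1 (No reliable memory below the threshold).** *Let a model be square-root local with constant $c<2\sqrt2$. There is $\rho>0$ with the following property. For all $0\le s<N$ and any two input sequences that agree after time $s$, the laws of the tokens at times in $((s+N)/2,N]$ have total variation distance at most $1-\rho$.*

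Taking $s=1$ shows that the first input bit cannot be recovered with vanishing error from the last half of the sequence. For $N$ divisible by four, take the first $N/2$ inputs all $+1$ or all $-1$, followed by zeros. On one of these sequences, any estimate of the mean from the last quarter errs by at least $1/2$ with probability at least $\rho/2$.

To measure storage, call a finite input word followed by blanks a *prompt*. Let $M(H)$ be the largest size of a set of prompts that can each be identified, with probability at least $1/2$, from the last $H$ tokens at every sufficiently late time.

**Theorem 5.2 (Logarithmic capacity).** *Every square-root local model with constant $c$ satisfies*
$$\limsup_{H\to\infty}\frac{\log M(H)}{\log H}\le c^2 .$$
*There are absolute constants $a_0,c_0>0$ such that, for each $c\ge c_0$, some square-root local model with constant $c$, on alphabets depending on $c$, satisfies*
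$$\liminf_{H\to\infty}\frac{\log M(H)}{\log H}\ge a_0c^2 .$$

The lower bound uses a single model for prompts of all lengths. Both theorems are proved in Appendix D.

## 6 STATIONARY COROLLARY: A CONTINUUM OF $g$-MEASURES

A time-invariant kernel $g(y\mid\dots,y_{-1},y_0)$ acts on infinite histories, and its variation is defined as in (1). A *$g$-measure* is a stationary law with these conditional probabilities.

**Corollary 6.1.** *There is a kernel $g$ on a finite alphabet, bounded away from zero and with $v(H)=O(H^{-1/2})$, that has continuum many ergodic $g$-measures.*

In particular, uniqueness fails at a finite constant, as Berger et al. (2023) conjectured. The proof is in Appendix C.3.

## 7 CONCLUSION

Context of order $\varepsilon^{-2}$ is the threshold for reliable computation through sampled tokens. Below it, one bit cannot be kept reliably. At it, a model can maintain exact global statistics, store prompts of any length, and run any logarithmic-space streaming algorithm.

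The results concern arbitrary sampling rules, and we do not show that a standard architecture learns the ones constructed here. Our constants are large, and we do not determine the smallest constant $c$ that permits reliable memory. Inputs chosen in response to the scratch tokens are also outside our analysis.

## REPRODUCIBILITY STATEMENT

The appendices contain all proofs. The outside tools are standard: Hoeffding's lemma, maximal coupling, Fano's inequality, and the ergodic decomposition of $g$-measures.

## REFERENCES

Anonymous. A second-order complexity analysis of attention and state-space models. Under review at ICLR, 2027.

Noam Berger, Diana Conache, Anders Johansson, and Anders Öberg. Doeblin measures: uniqueness and mixing properties. arXiv:2303.13891, 2023.

Noam Berger, Christopher Hoffman, and Vladas Sidoravicius. Nonuniqueness for specifications in $\ell^{2+\epsilon}$. *Ergodic Theory and Dynamical Systems*, 38, 2018. arXiv:math/0312344.

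Maury Bramson and Steven Kalikow. Nonuniqueness in $g$-functions. *Israel Journal of Mathematics*, 84:153-160, 1993.

Uriel Feige, Prabhakar Raghavan, David Peleg, and Eli Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

Péter Gács. Reliable computation with cellular automata. *Journal of Computer and System Sciences*, 32(1), 1986.

Anders Johansson and Anders Öberg. Square summability of variations of $g$-functions and uniqueness of $g$-measures. *Mathematical Research Letters*, 10:587-601, 2003.

Anders Johansson, Anders Öberg, and Mark Pollicott. Unique Bernoulli $g$-measures. *Journal of the European Mathematical Society*, 14:1599-1615, 2012.

Steven Kalikow. Random Markov processes and uniform martingales. *Israel Journal of Mathematics*, 71, 1990.

William Merrill and Ashish Sabharwal. The expressive power of transformers with chain of thought. In *International Conference on Learning Representations*, 2024.

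Leonard J. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 42(6), 1996.

Andrei Toom. Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems*. Dekker, 1980.

Shuyang Xiang. A conditional no-hair theorem for transformers: How language models forget their prompt. arXiv:2610.24133, 2026.

## A THE CONSTRUCTION

This appendix defines the model of Theorem 3.2 and proves (2). The definitions apply to each machine separately. We omit the machine index except in the kernel.

### A.1 The tree of words

Finite words in base $b$ form a tree, with each word joined to its one-digit extensions. Write $\operatorname{dist}$ for the graph distance, $B(a,r)$ for a closed ball, and $a|_j$ for the truncation of $a$ to at most $j$ digits. Each update $\varphi_x$ acts on finite words and preserves lengths and prefixes. It therefore does not increase distances. For $s\le t$, put
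$$\Phi_{s,t}=\varphi_{x_t}\circ\cdots\circ\varphi_{x_{s+1}}.$$
These maps are deterministic because the inputs are fixed.

Let $\operatorname{lcp}$ denote the length of the longest common prefix, and define
$$\beta_t(a)=|a|-2\operatorname{lcp}(a,w(t)).$$
If $|a|\le j$, then $\operatorname{dist}(a,w(t)|_j)=j+\beta_t(a)$. Updates cannot shorten a common prefix, so
$$\beta_t(\Phi_{s,t}a)\le\beta_s(a). \tag{3}$$

Every vertex has exactly one neighbor at which $\beta_t$ is smaller by one. At its other neighbors $\beta_t$ is larger by one. Along a shortest path, $\beta_t$ therefore first falls at unit rate and then rises at unit rate, where either phase may be empty.

Let $\operatorname{step}(a,a')$ be the vertex at distance $\min\{2,\operatorname{dist}(a,a')\}$ from $a$ on the path to $a'$. Its length is at most $\max\{|a|,|a'|\}$. The shape of $\beta_t$ along the path gives
$$\beta_t(\operatorname{step}(a,a'))\le\max\{\beta_t(a)-2,\ \beta_t(a')\}, \tag{4}$$
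$$\beta_t(\operatorname{step}(a,a'))\le\max\{\beta_t(a),\beta_t(a')\}-2\qquad\text{if }\operatorname{dist}(a,a')\ge4. \tag{5}$$

Balls of radius eight have at most $Q=(b+2)^8$ vertices. Greedy coloring gives a map $\chi$ from words to $\{1,\dots,Q\}$ that is injective on every ball of radius four.

### A.2 Parameters and kernel

Let $R$ be the least integer with $2^R\ge2Q+1$, so that $R\ge2$. Set
$$\eta=\min\{\theta^7,44^{-14}\},\qquad A=67+\log(15Q/\eta),\qquad C_1=130ARQ^3 .$$
Let $T_0$ be the least power of two that is at least $C_1^2m^2$. Define
$$T_j=4^jT_0,\qquad \alpha_j=C_1\sqrt{m/T_j}\qquad(j\ge1).$$
Then $\alpha_{j+1}=\alpha_j/2$ and $\sum_{j\ge1}\alpha_j\le1$.

A scratch token is a triple $(i,r,z)$ consisting of a machine index, a residue modulo $R$, and a color. Thus $q=mRQ$. Below we define an estimate $p^i_j(t)$ for machine $i$ at every level $j$. The kernel is
$$g_t(i,r,z)=\frac1q\Big(\gamma_r+\sum_{l\equiv r}\alpha_l\,\mathbf 1\{\chi(p^i_l(t))=z\}\Big),\qquad \gamma_r=1-\frac1Q\sum_{l\equiv r}\alpha_l. \tag{6}$$
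The sums run over $l\ge1$, and congruences are modulo $R$. Each pair $(i,r)$ has total probability $1/(mR)$, and $qg_t\in[1/2,2]$.

### A.3 The estimates

Let $p_0(t)$ be the empty word. For $j\ge1$, set
$$p_j(t)=\operatorname{step}\big(p_{j-1}(t),\,a_j(t)\big), \tag{7}$$
where the target $a_j(t)$ is given by the first applicable rule.

**Start-up.** If $t<3T_j$, let $a_j(t)=w(t)|_j$.

**Motion.** Suppose there are times $t-3T_j\le s\le s'\le t$ with
$$\operatorname{dist}\big(\Phi_{s,s'}p_{j-1}(s),\,p_{j-1}(s')\big)\ge4 .$$
Take the lexicographically first such pair and let
$$a_j(t)=\Phi_{s',t}\operatorname{step}\big(p_{j-1}(s'),\,\Phi_{s,s'}p_{j-1}(s)\big).$$

**Vote.** Otherwise we have
$$\operatorname{dist}\big(\Phi_{s,s'}p_{j-1}(s),\,p_{j-1}(s')\big)\le3\qquad(t-3T_j\le s\le s'\le t). \tag{8}$$
Let $r\equiv j+1$ and $I_t=[t-2T_j,\,t-T_j)$. For $s\in I_t$ and $a\in B(p_{j-1}(s),4)$, define the residual
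$$\zeta_s(a)=\mathbf 1\{y_{s+1}=(i,r,\chi(a))\}-\frac1q\Big(\gamma_r+\sum_{l\equiv r,\ l<j}\alpha_l\mathbf 1\{\chi(p_l(s))=\chi(a)\}\Big).$$
By (8), each transported word $\Phi_{s,t}a$ lies in $B(p_{j-1}(t),7)$. Give each $\omega$ in this ball the score
$$\sum_{s\in I_t}\ \sum_{a\in B(p_{j-1}(s),4):\ \Phi_{s,t}a=\omega}\zeta_s(a). \tag{9}$$
Let $\omega^*$ be the lexicographically first maximizer, and set $a_j(t)=\omega^*|_j$.

These rules refer only to tokens and to lower levels, so they define $p_j(t)$ by induction on $j$ for every history. They ensure
$$|p_j(t)|\le j,\qquad \operatorname{dist}(p_j(t),p_{j-1}(t))\le2. \tag{10}$$

### A.4 Locality

**Lemma A.1.** *The estimate $p_j(t)$ is determined by $t$ and the last $4T_j$ tokens. Consequently $v(H)\le8C_1\sqrt{m/H}$ for $H\ge1$.*

*Proof.* During start-up the window contains the whole history. Afterwards, level $j$ uses the last $3T_j$ tokens and lower estimates at times at least $t-3T_j$. By induction, those estimates need at most $4T_{j-1}=T_j$ further tokens.

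Two histories with the same last $H$ tokens therefore have the same $p_l(t)$ whenever $4T_l\le H$. Their values of $qg_t$ differ by at most
$$\sum_{l:\,4T_l>H}\alpha_l\le4C_1\sqrt{m/H}.$$
Both values are at least $1/2$, which gives the bound on their logarithms. □

## B RELIABILITY

This appendix completes the proof of Theorem 3.2. Fix one machine and the input sequence. Define the *deficit*
$$D_j(t)=\operatorname{dist}\big(p_j(t),w(t)|_j\big)=j+\beta_t(p_j(t)).$$
It satisfies $0\le D_j(t)\le2j$. Call a vote at $(j,t)$ *sound* if $\omega^*=\Phi_{s,t}p_{j+1}(s)$ for some $s\in I_t$, and *faulty* otherwise.

### B.1 Tracing an error backward

**Lemma B.1.** *If $D_j(t)\ge1$, then at least one of the following holds.*

- *Down: $D_{j-1}(s)\ge D_j(t)+1$ for some $s\ge0$ in $[t-3T_j,t]$.*
- *Up: $D_{j+1}(s)\ge D_j(t)+1$ for some $s\ge0$ in $[t-2T_j,t-T_j)$.*
- *Fault: there is a faulty vote at $(j,t)$, and $D_{j-1}(t-3T_j)\ge D_j(t)-6$.*

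*Proof.* Suppose there is a faulty vote. By (8) and (10), $p_j(t)$ is within distance five of $\Phi_{t-3T_j,t}\,p_{j-1}(t-3T_j)$. Then (3) gives $D_j(t)\le D_{j-1}(t-3T_j)+6$.

In the remaining cases, use (4) and (7) to write
$$D_j(t)\le\max\{D_{j-1}(t)-1,\ j+\beta_t(a_j(t))\}.$$
If the first term attains the maximum, *Down* holds with $s=t$. It remains to bound the second term.

During start-up the second term is zero. Under the motion rule, (3) and (5) bound it by $\max\{D_{j-1}(s),D_{j-1}(s')\}-1$, which gives *Down*.

After a sound vote, (3) gives $j+\beta_t(\omega^*)\le D_{j+1}(s)-1$. Truncation changes $\omega^*$ only if $|\omega^*|=j+1$. In that case it either produces $w(t)|_j$ or lowers $\beta_t$ by one. The second term is therefore at most $\max\{0,D_{j+1}(s)-1\}$, which gives *Up*. □

### B.2 Faulty votes are rare

Let $\mathcal F_s$ be generated by the scratch tokens through time $s$. The *cell* $(j,\kappa)$ consists of the points $(j,t)$ with $\kappa T_j\le t<(\kappa+1)T_j$. Votes occur only when $\kappa\ge3$. For such a cell put
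$$\Lambda(j,\kappa)=[(\kappa-2)T_j,\ \kappa T_j).$$
Every point of the cell satisfies
$$I_t\subset\Lambda(j,\kappa)\subset[t-3T_j,\,t). \tag{11}$$

**Lemma B.2.** *For $j\ge1$ and $\kappa\ge3$ there is an event $\mathrm{Bad}(j,\kappa)\in\mathcal F_{\kappa T_j}$ with*
$$\Pr\big(\mathrm{Bad}(j,\kappa)\mid\mathcal F_{(\kappa-2)T_j}\big)\le\eta,$$
*outside which every vote in the cell is sound.*

*Proof.* Write $T=T_j$ and $r\equiv j+1$. Define the centered variables
$$\xi_s(a)=\mathbf 1\{y_{s+1}=(i,r,\chi(a))\}-g_s(i,r,\chi(a)).$$

**Signal.** By (10), $p_{j+1}(s)$ lies in $B(p_{j-1}(s),4)$, where $\chi$ is injective. Level $j$ does not contribute to residue $r$, since $R\ge2$. Hence (6) gives
$$\zeta_s(a)=\xi_s(a)+\frac{\alpha_{j+1}}q\Big(\mathbf 1\{a=p_{j+1}(s)\}+\psi_s(a)\Big).$$
Here $\psi_s(a)\ge0$ comes from the levels $j+1+R,\ j+1+2R,\dots$. Each of these levels matches the color of at most one $a$ in the ball, so
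$$\sum_a\psi_s(a)\le\frac1{2^R-1}\le\frac1{2Q}.$$

Put $G=\alpha_{j+1}T/q=65AQ^2\sqrt{T/m}$. Consider a vote, and first omit the $\xi$ terms from (9). The $T$ words $\Phi_{s,t}p_{j+1}(s)$, $s\in I_t$, take at most $Q$ values, so some candidate scores at least $G/Q$. A candidate that is not among these words scores at most $G/(2Q)$. The vote is therefore sound if the $\xi$ terms change every score by less than $G/(4Q)$.

**Noise on a dyadic interval.** For $0\le\nu\le\log_2T$, divide $\Lambda(j,\kappa)$ into $2^{\nu+1}$ intervals of length $T2^{-\nu}$. For one such interval $I=[s_0,s_1)$ and a word $\omega\in B(\Phi_{s_0,s_1}p_{j-1}(s_0),7)$, put
$$Z(I,\omega)=\sum_{s\in I}\ \sum_{a\in B(p_{j-1}(s),4):\ \Phi_{s,s_1}a=\omega}\xi_s(a).$$
The ball containing $\omega$ is $\mathcal F_{s_0}$-measurable. The inner sum is the centered indicator that $y_{s+1}$ belongs to an $\mathcal F_s$-measurable set of conditional probability at most $1/m$. This uses the injectivity of $\chi$ and the fact that $\Phi_{s,s_1}$ is deterministic.

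A centered Bernoulli variable with parameter $\pi$ has moment generating function at most $\exp(\pi\lambda^2)$ for $|\lambda|\le1$. Choose
$$\lambda_\nu=2^{\nu/4}\sqrt{m/T},\qquad \Delta_\nu=(A+2\nu)/\lambda_\nu .$$
We have $\lambda_\nu\le1$ because $2^\nu\le T$ and $T\ge m^2$. Also $\lambda_\nu^2|I|/m\le1$. The exponential Markov inequality gives
$$\Pr\big(|Z(I,\omega)|>\Delta_\nu\mid\mathcal F_{s_0}\big)\le2e^{1-A-2\nu}.$$
Let $\mathrm{Bad}(j,\kappa)$ be the union of these events over $\nu$, $I$ and $\omega$. Its conditional probability is at most
$$\sum_{\nu\ge0}2^{\nu+1}Q\cdot2e^{1-A-2\nu}\le15Qe^{-A}\le\eta .$$

**Noise in a vote.** Suppose $\mathrm{Bad}(j,\kappa)$ does not occur, and consider a vote in the cell. Its interval $I_t$ is a disjoint union of the dyadic intervals above, with at most two of each length. On a piece $I=[s_0,s_1)$, condition (8) puts every $\Phi_{s,s_1}a$ in $B(\Phi_{s_0,s_1}p_{j-1}(s_0),7)$. Since $\Phi_{s,t}=\Phi_{s_1,t}\Phi_{s,s_1}$, the noise that this piece contributes to any score is a sum of at most $Q$ variables $Z(I,\omega)$. The total noise in a score is thus at most
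$$2Q\sum_\nu\Delta_\nu\le2Q(7A+67)\sqrt{T/m}\le16AQ\sqrt{T/m}<\frac G{4Q}.$$
The vote is sound. □

### B.3 Counting explanations

**Lemma B.3.** *For all $j,t\ge0$ and integers $d\ge1$, $\Pr(D_j(t)\ge d)\le\theta^d$.*

*Proof.* Suppose $D_j(t)\ge d$. Apply Lemma B.1 repeatedly, moving to the point it supplies, until the deficit is zero. This process ends. Time never increases and stays nonnegative, each *Up* move lowers it, and every other move lowers the level.

Suppose the path has $L$ moves, of which $f$ are *Fault* moves. Adding the deficit inequalities gives $0\ge d+(L-f)-6f$. In particular,
$$f\ge\frac{d+L/2}7 . \tag{12}$$
We keep the slack in (12) for Appendix C.2.

Record the type of each move and the cell in which it ends. From a given cell, a *Down* move can reach at most 16 cells, an *Up* move at most 2, and a *Fault* move at most 4. There are at most $22^L$ records of length $L$.

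A *Fault* move from $(j',t')$ ends at time $t'-3T_{j'}$. By (11), the intervals $\Lambda$ of the cells from which the *Fault* moves start are pairwise disjoint. Fix a record with this property and with (12). It can occur only if all $f$ of these cells are bad. Conditioning successively in time order, Lemma B.2 bounds that probability by $\eta^f$. Therefore
$$\Pr(D_j(t)\ge d)\le\eta^{d/7}\sum_{L\ge1}\big(22\,\eta^{1/14}\big)^L\le\theta^d. \qquad\square$$

*Proof of Theorem 3.2.* We have $\operatorname{lcp}(p_j(t),w(t))\ge j-D_j(t)$. The first $k$ digits of $p_{k+d}(t)$ are therefore present and correct unless $D_{k+d}(t)\ge d+1$. By Lemma B.3, this has probability at most $\theta^{d+1}$. By Lemma A.1, the estimate is determined by the last $4T_{k+d}\le8C_1^2m^24^{k+d}$ tokens. The constant $C=8C_1^2$ satisfies all the assertions. □

## C COMPUTATION AND STATIONARY LAWS

### C.1 Proof of Corollary 3.3

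Choose $b\ge16^{1/\delta}$, and decrease $\theta$ so that $\theta\le b^{-3}$. Apply Theorem 3.2 to the base-$b$ counter that starts at zero and adds $x_t+1$. At time $N$ its value is at most $2N$, so it is determined by its first $k=\lfloor\log_b2N\rfloor+1$ digits.

Take $d=k$. The window has length $C16^k\le16C(2N)^\delta$, and the error probability is at most $\theta^{k+1}\le\theta(2N)^{-3}$. These probabilities sum to less than $\theta$. The decoder knows $N$, so the counter determines the mean. □

### C.2 Proof of Theorem 4.1

Statement (c) implies (b). Assume (b), and choose one input sequence reaching each state of $S_k$. These sequences are all blank strictly between $\tau_k$ and $\tau_{k+1}$. Lemma D.1 below gives
$$\log|S_k|=O\big(1+\log(\tau_{k+1}-\tau_k)\big)=O(\log(k+1)),$$
which is (a). It remains to prove that (a) implies (c).

**The model.** Suppose $|S_k|\le(k+1)^h$. Choose $b\ge4^{10(h+3)/\delta}$, decrease $\theta$ so that $\theta\le1/b$, and use the parameters of Appendix A with $m=1$. Put
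$$\ell_k=\lceil(h+3)\log_b(k+1)\rceil,\qquad J_k=2\ell_k+1,\qquad \tau_{k+1}-\tau_k=2T_{2\ell_k+4J_k}.$$
The epoch lengths are $O(4^{10\ell_k})=O(k^\delta)$. Encode the elements of $S_k$ by words of length $\ell_k$, followed by infinitely many zeros.

At time $\tau_k$, restart the construction with time measured from $\tau_k$ and with identity updates. Its constant state $w^{(k)}$ is the code of $f_k(\hat\sigma_{k-1},\bar x_k)$. Here $\hat\sigma_0=\sigma_0$, and $\hat\sigma_k$ is read from the first $\ell_k$ digits of $p_{2\ell_k}$ at the end of epoch $k$. Invalid words and inputs are replaced by fixed defaults. We make one change to the rules: during start-up, the levels $j<J_k$ use the empty word as their target.

**Locality.** Levels below $J_k$ never use $w^{(k)}$. Thus $\hat\sigma_k$ is determined by the last $4T_{2\ell_k}=T_{J_k}$ scratch tokens of epoch $k$. Since $J_{k-1}\le J_k$, the word $w^{(k)}$ is determined by the last $T_{J_k}$ tokens at time $\tau_k$.

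A level $j\ge J_k$ uses $w^{(k)}$ directly only at relative times $t<3T_j$. At those times the required tokens lie within its last $4T_j$ tokens. The induction in Lemma A.1 therefore goes through, and the model is square-root local.

**Reliability.** Condition on the history through $\tau_k$, which fixes $w^{(k)}$. Write $J=J_k$, $j=2\ell_k$ and $t=2T_{j+4J}$. Suppose $D_j(t)\ge d\ge1$.

Lemma B.1 holds everywhere except at start-up points of levels below $J$. Follow the path from $(j,t)$ as in Lemma B.3, and also stop if it reaches such a point. Successive moves begin at levels at most $j,j+1,\dots$. A path of $L$ moves therefore goes back in time by at most
$$3(T_j+\cdots+T_{j+L-1})<T_{j+L}.$$
If $L\le4J$, the path ends after time $T_{j+4J}$, when all levels below $J$ have left start-up. So a path that stops at an exceptional point has $L>4J$, and its final deficit is at most $2J\le L/2$.

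Every path thus satisfies $L/2\ge d+(L-f)-6f$, which is (12). The rest of the proof of Lemma B.3 is unchanged. Hence $\hat\sigma_k\ne f_k(\hat\sigma_{k-1},\bar x_k)$ has probability at most $\theta^{\ell_k+1}\le\theta(k+1)^{-3}$. A union bound over $k$ proves (c). □

### C.3 Proof of Corollary 6.1

Take $m=1$, $b=2$, $\theta=1/2$, a one-letter input alphabet, and identity updates. On infinite histories, define the estimates without the start-up rule, and let $g$ be the kernel (6). The rules commute with time shifts, and the proof of Lemma A.1 gives $v(H)=O(H^{-1/2})$.

For any $w\in\{0,1\}^{\mathbb N}$, run the model of Theorem 3.2 with initial state $w$. If $t\ge4T_j$, the computation of $p_j(t)$ never invokes start-up, since $3\sum_{l\le j}T_l\le4T_j$. The kernel at time $t$ thus differs from $g$, evaluated on any infinite extension of the history, by $O(t^{-1/2})$ uniformly.

Extend the generated sequence arbitrarily to negative times, and let $\mu_w$ be a weak limit point of the Cesàro averages of its shifted laws. This law is stationary. It is a $g$-measure because $g$ is continuous and the kernels converge uniformly.

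The event that $p_{2k}(0)$ does not begin with $w|_k$ depends on finitely many tokens, so its $\mu_w$-probability is at most $2^{-k-1}$. By Borel-Cantelli, $\mu_w$ gives full measure to the set $\Omega_w$ on which $p_{2k}(0)$ converges digitwise to $w$. Almost every ergodic component of $\mu_w$ is a $g$-measure giving full measure to $\Omega_w$. The sets $\Omega_w$ are pairwise disjoint, so there are continuum many ergodic $g$-measures. □

## D LIMITS ON PERSISTENT MEMORY

We use Hoeffding's lemma: if $X$ lies in an interval of length $L$, then $\log\mathbb Ee^X\le\mathbb EX+L^2/8$.

### D.1 Information in a window

**Lemma D.1.** *Suppose $M$ input sequences agree at times $s+1,\dots,s+H-1$. If each is identified from $y_{s+1},\dots,y_{s+H}$ with probability at least $1/2$, then*
$$\log M\le2\log2+\sum_{h=0}^{H-1}v(h)^2 .$$

*Proof.* If two distributions have log-ratio $\ell$ with $|\ell|\le v$, then $\mathbb Ee^{-\ell}=1$ under the first. Hoeffding's lemma bounds their relative entropy $\mathbb E\ell$ by $v^2/2$.

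Fix a reference history of length $s$. By the chain rule, the law of the window after any history has relative entropy at most $\frac12\sum_{h<H}v(h)^2$ with respect to its law after the reference history. By convexity, the same quantity bounds the mutual information between a uniformly chosen input sequence and the window. Fano's inequality shows that this information is at least $\frac12\log M-\log2$. □

*Proof of Theorem 5.2.* The upper bound follows from Lemma D.1, since $\sum_{h<H}v(h)^2\le(c^2+o(1))\log H$.

For the lower bound, let $C$ be the constant of Theorem 3.2 for $b=2$ and $\theta=1/2$. For $c\ge C$, put $m=\lfloor c^2/C^2\rfloor$. An input is a blank or a block of $m$ bits. Machine $i$ prepends the $i$-th bit of a block to its state and ignores blanks. These are prefix machines, and the resulting model is square-root local with constant $c$.

Let $k$ be the largest integer with $Cm^216^k\le H$. At every time after a prompt of $k$ blocks, the last $H$ tokens identify it with error probability at most $m2^{-k-1}$. For large $H$ this gives
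$$\log M(H)\ge mk\log2=(m/4-o(1))\log H.$$
Take $c_0=C$ and $a_0=1/(8C^2)$. □

### D.2 Coupling below the threshold

**Lemma D.2.** *Let $P,P'$ be positive laws on strings of a fixed length. Suppose that, given any common prefix, their conditional log-ratio at position $h$ is at most $v_h$ in absolute value. If $\sum_hv_h^2\le V$, then*
$$\sum_y\min\{P(y),P'(y)\}\ge\exp\big(-V/8-\sqrt V/2\big).$$

*Proof.* Define a third law $P^*$ whose conditional distributions are the normalized geometric means of those of $P$ and $P'$. At position $h$, let $Z_h$ be the normalizing sum, $\ell_h$ the conditional log-ratio, and $\mu_h$ the conditional mean of $\ell_h$ under $P^*$.

Both $e^{\ell_h/2}$ and $e^{-\ell_h/2}$ have conditional mean $1/Z_h$ under $P^*$. Hoeffding's lemma therefore gives $Z_h\ge\exp(|\mu_h|/2-v_h^2/8)$. Consequently
$$\min\{P,P'\}=P^*\Big(\prod_hZ_h\Big)e^{-|\sum_h\ell_h|/2}\ \ge\ P^*e^{-V/8}\,e^{-|\sum_h(\ell_h-\mu_h)|/2}.$$
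Under $P^*$, the last sum is a sum of martingale differences and has second moment at most $V$. Summing over strings and applying Jensen's inequality proves the claim. □

*Proof of Theorem 5.1.* Choose $c<c'<2\sqrt2$ and $H_0\ge1$ such that $v(H)\le c'/\sqrt H$ for $H\ge H_0$. For an integer $\Gamma\ge2$, put $B_0=0$ and $B_i=\Gamma^i$ for $i\ge1$. On every block $[B_i,B_{i+1})$, the sum of $v(H)^2$ is at most
$$V=H_0v(0)^2+c'^2(1+\log\Gamma).$$
Let $\pi=\exp(-V/8-\sqrt V/2)$. Since $c'^2<8$, we can fix $\Gamma$ so large that $\pi\Gamma\ge5$.

Sample the two histories through time $s$, and couple their continuations in successive trials. A trial attempts blocks $0,1,2,\dots$, where block $i$ generates $B_{i+1}-B_i$ tokens. When block $i$ begins, the two histories agree on their last $B_i$ tokens. By Lemma D.2, a maximal coupling makes the new blocks equal with probability at least $\pi$. Using an extra coin, declare success with conditional probability exactly $\pi$, and only when the blocks are equal. After a failure, start a new trial.

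Let $U_k$ be the time elapsed after $s$ until some trial first reaches block $k$. For $i<k$, each attempt at block $i$ leads to block $k$ with probability $\pi^{k-i}$. Hence
$$\mathbb EU_k\le\sum_{i<k}\Gamma^{i+1}\pi^{-(k-i)}\le\Gamma^{k+1}\sum_{r\ge1}(\pi\Gamma)^{-r}\le\Gamma^{k+1}/4 .$$

If $N-s<\Gamma$, success in the first block makes all tokens in $(s,N]$ agree. Otherwise choose $k\ge0$ with $\Gamma^{k+1}\le N-s<\Gamma^{k+2}$. Markov's inequality gives $U_k\le(N-s)/2$ with probability at least $1/2$. With conditional probability $\pi^3$, blocks $k$, $k+1$ and $k+2$ then succeed. Their total length exceeds $N-s$, so the two sequences agree on $((s+N)/2,N]$. The theorem holds with $\rho=\pi^3/2$. □
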